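# The Cost of Forbidding Preemption in Distributed Predicate Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributed predicate evaluation, $k$ processors query the vertices of a $k$-partite hypergraph to find the hyperedges whose vertices are all true. Feder, Motwani, O'Callaghan, Panigrahy and Thomas gave a preemptive algorithm that charges the hyperedges in an arbitrary order and finishes within its total charge $C\le k\cdot\mathrm{OPT}$. Their nonpreemptive $O(k\log^2k)$-approximation follows that algorithm in time $O(C\log^2k)$. We determine how far this slowdown can be reduced deterministically. The best bound is $\Theta(C\log k\log\log k)$ in general, and $\Theta(C\log k)$ when all costs are at most $C/k$. The lower bounds allow unlimited computation. They are relative to $C$ under a worst-case order, rather than to OPT. We obtain a deterministic polynomial-time $O(k\log k)$-approximation, the best that this method of analysis can give. Relative to OPT itself, we show that no randomized nonpreemptive algorithm has ratio below $(2k+3)/4$ when costs are arbitrary. For two processors this raises the known lower bound from $3/2$ to $7/4$.

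Classification: Online Algorithms, Distributed Databases

## 1 Introduction

When a database query involves image analysis or calls to remote services, most of its running time may go into evaluating predicates. If each predicate has its own processor, evaluations can overlap, but a processor must often begin one before knowing whether the answer will be needed. This is fairly harmless if evaluations can be suspended. Otherwise, a long evaluation begun on speculation can hold up a short one on which all further progress depends.

Feder *et al.* [6] studied both settings. With preemption they obtained the optimal deterministic ratio $k$. Without it they obtained $O(k\log^2k)$ in polynomial time, by rescheduling the work of the preemptive algorithm. The same bound appears in the journal paper of Carmo *et al.* [4], and we know of no published improvement. For randomized algorithms, Laber *et al.* [7] proved a lower bound of $3/2$ on two processors, which [6] extends to $(k+1)/2$. We ask how much of the loss in the nonpreemptive setting is necessary.

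### 1.1 Problem Statement

An instance is a hypergraph on $V_1\cup\dots\cup V_k$, where $k\ge2$ and each hyperedge has at most one vertex in each part. A vertex $v$ has a known cost $w(v)>0$ and an unknown value, true or false. Let $W$ be the largest cost. Processor $j$ queries vertices of $V_j$ one at a time, and the query of $v$ takes time $w(v)$. All processors see all answers.

A hyperedge is *resolved* once a false vertex in it has been queried, or all its vertices have been. The time $T$ of an algorithm is the time needed to resolve every hyperedge. In the "max" problem a query cannot be interrupted, while in the "partial max" problem it can. OPT is the least time achievable when the values are known in advance. Randomized algorithms are measured by their expected time on a fixed assignment of values.

### 1.2 Summary of Results

Section 2 recalls the charging procedure of [6] and its total charge $C$. The proof of Theorem 15 in [6] establishes $T=O(C\log^2k)$ and then applies $C\le k\cdot\mathrm{OPT}$.

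In Section 3 we construct an instance, with an order on its hyperedges, on which every deterministic algorithm for max can be forced to take time $\Omega(C\log k\log\log k)$. On the same input, the preemptive algorithm finishes by time $C$. A variant forces $\Omega(C\log k)$ even when $W/C$ is arbitrarily small.

In Section 4 we match both bounds and derive a deterministic polynomial-time $O(k\log k)$-approximation. In Section 5 we prove the randomized lower bound $(2k+3)/4$ for max. The open problems of [6] ask for randomized ratios in $[1.5,2)$ when $k=2$, and in $[(k+1)/2,k)$ in general. For max, our bound excludes the lower half of the first interval and the left endpoint of the second.

The bounds of Section 3 limit a method of analysis, and are not lower bounds on the approximation ratio. Indeed, ratio $k$ is attainable with unlimited computation. One repeatedly queries a set of least maximum load that meets every unresolved hyperedge in a new vertex. This takes at most $k$ rounds, each of length at most OPT.

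Our proofs use the harmonic filling strategy and the greedy emptying rule for cup games, known from Dietz and Sleator [5] and Adler *et al.* [1]; see also [3]. Scheduling over nested intervals comes from [6]. The factor $\log\log k$ arises from cups of many sizes that must share the same time slots.

## 2 Preliminaries

An *ordered instance* is an instance with a linear order on its hyperedges. The following is the $k$-phase procedure of [6, Section 6], which is based on the same charging rule as the covering algorithm of Bar-Yehuda and Even [2].

Each vertex has a *charge*, initially zero, and is *tight* when its charge equals its cost. A phase scans, in order, the hyperedges left unresolved by earlier phases. For each one, it adds a common amount $\delta\ge0$ to the charges of the vertices not queried in earlier phases, taking $\delta$ as large as their costs allow. At the end of the phase, the newly tight vertices are queried. Let $C$ be the sum of all the amounts $\delta$.

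**Lemma 1** ([6]) *The procedure has at most $k$ phases, it can be executed with preemption in time $C$, and $C\le k\cdot\mathrm{OPT}$.*

PROOF: Each phase queries a new vertex of every unresolved hyperedge. Each amount $\delta$ goes to at most one vertex per processor, so it can be executed as $\delta$ units of parallel work. Finally, the set queried by an optimal solution contains a not yet queried vertex of each unresolved hyperedge. That set therefore receives total charge at least $C$, and its total cost is at most $k\cdot\mathrm{OPT}$. ■

We write $\log$ for the logarithm to base 2. The bracket $[\,\cdot\,]$ is 1 if the condition inside holds and 0 otherwise.

## 3 Deterministic Lower Bounds for Max on k-sets

**Theorem 1** *There is a constant $\gamma>0$ such that the following hold for all sufficiently large $k$.*

*(a) There is an ordered instance on which every deterministic algorithm for max has $T\ge\gamma C\log k\log\log k$ for some assignment.*

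*(b) For every $\varepsilon>0$ there is an ordered instance on which every deterministic algorithm for max has $T\ge\gamma C\log k$ for some assignment with $W\le\varepsilon C$.*

The instance encodes a game of $N$ rounds. In each round the adversary spreads a unit of charge on each of many processors, using vertices that the algorithm has not yet begun. One device forces the algorithm to query almost all of these vertices once they become tight. A second forces it to wait for any long query in progress.

**The processors.** Let $N=4^p$ be the largest power of 4 with $N^3\le k$, and put $T_0=N\log^2N$. For (a), let $K=2$ and $S=\{2^i:0\le i<p\}$. For (b), take an integer $K\ge\max(2,1/\varepsilon)$ and let $S=\{1/K\}$.

There is a *group* $(s,R)$ for each $s\in S$ and each positive integer $R\le3T_0$ with $R/s$ an integer. It consists of $2N$ *cup processors*, each holding $R/s$ vertices of cost $s$, called *cups*. We add $N$ spare cup processors with no cups, $N$ *selector* processors, and one *filler* processor. The total is $O(N^2\log^3N)\le N^3$, and any remaining parts are empty. Put $M=N^3(T_0+1)$.

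**The tree.** We build a rooted tree with three levels per round. Each non-root node is labelled with a set of vertices. Let $P(\nu)$ be the union of the labels on the path to $\nu$. A cup processor is *free* at $\nu$ if it has no vertex in $P(\nu)$. The path also determines a *planned charge* for each cup, which is zero at the root.

Suppose that round $t\le N$ begins at node $\nu$. A *plan* specifies a free processor $q$ and, for every other free processor $r$, a possibly empty set $A_r$ of its cups. The cups of $A_r$ must have equal planned charges, below their cost $s$. The plan raises each of these by $1/|A_r|$, stopping at $s$. Processor $r$ is *due* if $A_r$ is nonempty and its cups reach $s$.

Let $\Gamma$ be an upper bound on the number of plans at any node. Set $\eta=1/(K\Gamma)$ and fix an integer $B>2M/\eta$. The three levels below $\nu$ are as follows.

1. *Plan level.* There is one child for each plan, labelled by a new vertex of cost $\eta$ on selector processor $t$.
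2. *Gate level.* A plan node has one child for each way to choose one cup of $A_r$ on every due processor $r$. The chosen cups are its label. If no processor is due, there is one child, with empty label.
3. *Stall level.* A gate node has $B$ children, each labelled by a new vertex of cost $1/B$ on processor $q$. Round $t+1$ begins at these children.

The new vertices in levels 1 and 3 are called *pointers*. The spare processors ensure that a free processor exists in every round.

**The hyperedges.** For every non-root node $\nu$, the set $P(\nu)$ is a hyperedge. Each plan node $\mu$ also has *filling hyperedges*, defined as follows. For each $r$, assign to the cups of $A_r$ disjoint subintervals of $[0,1]$ whose lengths are their planned increases. Cut $[0,1]$ at all their endpoints and at all multiples of $1/K$. For each resulting piece $I$, form a hyperedge from $P(\mu)$, the cups whose intervals contain $I$, and a new vertex of cost $|I|$ on the filler processor.

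Every hyperedge has at most one vertex per processor. Order the hyperedges by round. Within a round, the plan hyperedges come first, followed by the filling, gate and stall hyperedges.

A *path assignment* makes exactly the vertices of $P(\nu)$ true, for some non-root node $\nu$.

**Lemma 2** *Every path assignment has $1\le C\le3N$.*

PROOF: We follow the procedure down the true path. Suppose that a phase begins with the path to the start of round $t$ queried, with all hyperedges other than those below that node resolved, and with the cup charges as planned.

The plan hyperedges receive total charge at most 1. Their pointers become tight, so all later hyperedges receive zero in this phase. After the queries, only hyperedges at or below the true plan node, if there is one, remain unresolved.

Next, the filling hyperedge of each piece $I$ receives exactly $|I|$. Its filler vertex has that cost, and each of its cups has at least that much room. These charges total 1 and carry out the plan. The fillers are tight and false, so these hyperedges are resolved in this phase.

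If some processor is due, every deeper hyperedge now contains a tight cup and receives zero. Querying the tight cups resolves everything outside the subtree of the true gate node. Finally, the stall hyperedges below the true gate node, if there is one, receive total charge 1. This happens in the same phase as the filling if no processor is due. Querying their pointers restores the hypothesis or ends the procedure.

Each round thus contributes at most 3, and the first contributes at least 1. ■

**Lemma 3** *For every deterministic algorithm there is a path assignment such that either $T\ge T_0$, or there are $\tau_1,\dots,\tau_N\ge0$ with $\sum_t\tau_t\le2T+N$ and*

$$\sum_{t=1}^{b}\frac{1}{3s+1+\sum_{u=t}^{b}\tau_u[\tau_u\ge s]}<1\qquad\text{for all }s\in S,\ 1\le b\le N.\tag{1}$$

PROOF: The adversary walks down the tree, fixing each answer when its query starts. Simultaneous starts are handled one at a time. A query is answered true if its vertex is on the path walked so far, and false otherwise, with one exception described below. No vertex answered false will be added to the path.

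The algorithm will be unable to finish during the walk. If time $T_0$ arrives first, the adversary stops, and $T\ge T_0$.

Let $\sigma(\nu)$ be the total cost of the pointers strictly below $\nu$ whose queries have started. Up to time $T_0$, all started pointers together cost at most $M$.

Round $t$ runs from time $\theta_{t-1}$ to time $\theta_t$, where $\theta_0=0$. It begins at a node with $\sigma<\eta$. Let $o_t$ be the longest remaining time, at the end of round $t$, of a query running on a free processor. Take $o_t=0$ if there is none, and $o_0=0$. Define

$$\tau_t=\theta_t-\theta_{t-1}+o_t,\qquad n_t(s,R)=R/s-\sum_{u<t}\lfloor\tau_u/s\rfloor .$$

A group is *alive* in round $t$ if $n_t>0$ and none of its processors was due earlier. The round has three steps.

*Plan step.* Take for $q$ a free processor attaining $o_{t-1}$. On every other free processor of an alive group, take for $A_r$ a set of $n_t$ unstarted cups. Choose them within the previous round's $A_r$ when $t>1$. All other sets $A_r$ are empty.

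This choice is possible, since the queries that a still free processor started in round $t-1$ cost at most $\tau_{t-1}$ in total. The adversary moves to the child with this plan, whose pointer is unstarted because $\sigma<\eta$. The free processors of a group, other than $q$, become due together. There are at least $N$ of them, since each round uses only one processor as $q$.

*Gate step.* Call a due group *open* if each of its due processors has at least two unstarted cups in $A_r$. If no group is open, the adversary moves at once to any gate child, which has $\sigma<\eta\le1/2$.

Otherwise it waits. During the wait, if the last unstarted cup of a due set $A_r$ is queried, it is answered true. This is the exception mentioned above. A gate child is *eligible* if each of its cups is unstarted or was answered true. Every eligible child contains all the exceptional cups. While a group is open, the hyperedge of an eligible child is unresolved, so the algorithm cannot finish. If time $T_0$ arrives, the adversary moves to an eligible child before stopping.

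The wait ends when the algorithm starts a query that would leave no group open. Just before this query there are at least $2^N$ eligible children, and their subtrees have disjoint sets of pointers. The adversary moves to one with $\sigma\le M/2^N<1/2$, and then answers the query.

At the end of this step no group is open. Hence every due group has a processor that has started at least $n_t-1$ cups in this round, and has finished at least $n_t-2$ of them. Therefore

$$n_t\le2+\lfloor\tau_t/s\rfloor\quad\text{for every group due in round }t.\tag{2}$$

*Stall step.* The adversary waits until time $\theta_{t-1}+o_{t-1}$, if that time has not yet come. Processor $q$ is busy throughout this wait. Since $\sigma<1/2$ on arrival, more than $B/2$ of the stall pointers remain unstarted, and the algorithm cannot finish. One of these children has $\sigma\le2M/B<\eta$. The adversary moves there, ending the round.

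Suppose that all $N$ rounds end by time $T_0$. Then $\theta_N\le\min(T,T_0)$. The stall steps give $o_{t-1}\le\theta_t-\theta_{t-1}$, and $o_N\le W\le N$. So $\sum_t\tau_t\le2\theta_N+N$.

Fix $s$ and $b$. Let $R$ be the least integer multiple of $s$ that is itself an integer and is at least $3s+s\sum_{u\le b}\lfloor\tau_u/s\rfloor$. For large $N$ we have $R\le3T_0$, so the group $(s,R)$ exists. For $t\le b$ it satisfies

$$n_t\ge3+\lfloor\tau_t/s\rfloor,\qquad s\,n_t\le3s+1+\sum_{u=t}^b\tau_u[\tau_u\ge s].$$

By (2), this group is alive and not due in rounds $1,\dots,b$. Its cups chosen in round $b$ therefore have planned charge $\sum_{t\le b}1/n_t<s$. This gives (1). ■

Only terms $\tau_u\ge s$ help against cups of cost $s$, while very large terms are too rare to help in most short intervals. The next lemma exploits both facts.

**Lemma 4** *Let $\tau_1,\dots,\tau_N\ge0$ have sum at most $fN$, where $f\ge1$, and satisfy (1). Then $f=\Omega(\log N\log\log N)$ in case (a), and $f=\Omega(\log N)$ in case (b). The implied constants are absolute.*

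PROOF: See Appendix. ■

PROOF OF THEOREM 1: Take the assignment from Lemma 3. Either $T\ge N\log^2N$, or Lemma 4 applies with $f=2T/N+1$. Since $C\le3N$ and $\log N=\Theta(\log k)$, both bounds on $T$ follow. In case (b), all costs are at most $1/K\le\varepsilon$, and $C\ge1$. ■

In particular, a deterministic guarantee $T\le f(k)C+g(k)W$ that holds for all ordered instances must have $f(k)=\Omega(\log k)$, whatever the function $g$.

## 4 Deterministic Algorithms for Max on k-sets

We now match both parts of Theorem 1. The algorithm computes the charges of a phase, *books* certain vertices for early querying, and then queries all booked or tight vertices not yet queried. The processors wait for one another before the next phase. The charging procedure ignores an early answer until its vertex becomes tight.

View the charges as added continuously at unit rate, and call the sum of the amounts so far the *clock*. Suppose for now that a bound $H$ on the clock is known. Put $J=\max(4,\lceil\log k\rceil)$ and $\lambda=H/2^J$. For $0\le j\le J$, divide $[0,H]$ into *windows* of length $2^j\lambda$. The *fill* $y_v$ of a vertex is its charge divided by its cost.

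Let $Q$ be a set of vertices on one processor. To *serve $Q$ at rate $c$* at the end of a window, book its unbooked vertices of positive fill, in decreasing order of fill. Stop when the newly booked cost reaches $c$ times the charge that $Q$ received in the window, or when no such vertex remains.

**Lemma 5** *Let $a$ be a window length. Suppose that either*

*(i) $Q$ is served at rate $c=8(1+\ln J)$ in every window of length at least $a$, or*

*(ii) $Q$ is served at rate $c=8J$ in every window of length $a$.*

*Then the tight unbooked vertices of $Q$ always have total cost at most $8a$.*

PROOF: Let $E_h=\sum w(v)\max(y_v-h,0)$, summed over the unbooked $v\in Q$. It increases by at most the charge that $Q$ receives. Let $D=2^ma$ with $m\ge2$. Put $\ell=m-1$ in case (i) and $\ell=1$ in case (ii), and let $\delta=4/(c\ell)$. We claim that if $E_h\le2D$ at all times, then $E_{h+\delta}\le D$ at all times.

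Suppose that $E_{h+\delta}>D$ at some moment. Then $D<H$, and there is an interval $I$ ending at that moment in which $Q$ receives charge exactly $D$. Throughout $I$ we have $E_{h+\delta}>0$. Hence every service in $I$ meets its quota, using only vertices of fill above $h+\delta$.

Exactly $\ell$ of the window lengths used for $Q$ are at most $D/4$. For each such length, discard the first and last windows overlapping $I$. The remaining windows are served within $I$ and carry charge at least $D/2$ to $Q$. So the cost booked in $I$ is at least $c\ell D/2$, and these bookings lower $E_h$ by at least $\delta c\ell D/2=2D$. At the end of $I$ we then have $E_h\le2D+D-2D=D$. This contradicts $E_h\ge E_{h+\delta}>D$ and proves the claim.

Start from $E_0\le H\le2^Ja$, and apply the claim for $m=J-1,\dots,2$. In both cases the increments $\delta$ sum to at most $1/2$. Thus $E_{1/2}\le4a$ at all times, and a tight unbooked vertex contributes half its cost to $E_{1/2}$. ■

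**Theorem 2** *There are deterministic polynomial-time algorithms for max that guarantee, on every ordered instance and assignment,*

*(a) $T=O(C\log k\log\log k)$ as $k\to\infty$, and*

*(b) $T=O((C+kW)\log k)$.*

PROOF: First suppose that $H$ is known. Vertices of cost above $H$ never become tight and are ignored.

For (a), divide each processor's vertices into classes. Class $Q_0$ has costs at most $16\lambda$. For $1\le i\le J-4$, class $Q_i$ has costs in $(2^{i+3}\lambda,2^{i+4}\lambda]$. Serve $Q_i$ as in Lemma 5(i), with $a=2^i\lambda$. For $i\ge1$, a single vertex costs more than $8a$, so every tight vertex is booked. The tight unbooked vertices of $Q_0$ add at most $8\lambda$ to the length of a phase, and at most $8H$ over all phases.

A service exceeds its quota by at most one vertex. So a window of length $2^j\lambda$ causes each processor to book cost at most

$$c\,2^j\lambda+\sum_{i\le j}2^{i+4}\lambda\le(c+32)2^j\lambda.$$

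Summing over all windows bounds the time by $(J+1)(c+32)H+8H=O(HJ\log J)$.

For (b), use one class per processor, served as in Lemma 5(ii) with $a=\lambda$. The same count bounds the time by $(8J+8)H+2^J\min(W,H)$.

To remove the assumption on $H$, let $H$ in each phase be the least integer power of two that is at least the clock at the end of that phase. This value is known before the phase's queries. Whenever $H$ changes, recompute the bookings from clock zero, without repeating any query. The phases that share a value of $H$ obey the bounds above, and the distinct values of $H$ sum to at most $4C$. This proves (a).

For (b), the terms $2^J\min(W,H)$ sum to $O(2^JJW)$ over the values $H\le2^JW$, and each remaining term is at most $H$. Since $2^J=O(k)$, the bound follows. ■

**Theorem 3** *The max problem has a deterministic polynomial-time $O(k\log k)$-approximation algorithm.*

PROOF: Try guesses $L$, starting at the smallest cost and doubling each time. For each guess, delete the vertices of cost above $L$ from all hyperedges, and skip the guess if a hyperedge becomes empty. Otherwise run the algorithm of Theorem 2(b), abandoning it before any phase that would take the clock past $kL$. This takes time $O(kL\log k)$. Stop as soon as the original instance is resolved.

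Suppose that $L\ge\mathrm{OPT}$. An optimal solution uses no deleted vertex. So true hyperedges lose no vertices, and every other hyperedge keeps a false vertex of that solution. Resolving the reduced instance therefore resolves the original one, and the reduced instance has $C\le kL$ by Lemma 1. Hence the last guess is below $2\cdot\mathrm{OPT}$, and the times sum to $O(k\log k)\cdot\mathrm{OPT}$. ■

## 5 Randomized Lower Bounds for the Max Problem

Ratio $3/2$ is achievable on matchings of even size with unit costs [6, Theorem 2]. We show that it fails once the two predicates have different costs. By Yao's principle [8], it suffices to analyse deterministic algorithms on a random assignment.

**Theorem 4** *No randomized algorithm for max on two processors has ratio below $7/4$, even on a matching of four edges with costs $3$ on one side and $1$ on the other.*

PROOF: Take edges $(u_i,v_i)$ for $1\le i\le4$, with $w(u_i)=3$ and $w(v_i)=1$. In assignment $i$, only $v_i$ is true. Querying $u_i$ and the other three $v$'s gives $\mathrm{OPT}=3$. Every algorithm must query $u_i$. If it starts that query at time $x_i$, then $T\ge x_i+3$. We show that $x_1+x_2+x_3+x_4\ge9$.

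Consider the run in which every answer is false. Number the edges in the order in which this run queries the $v$'s, with unqueried ones last. The run on assignment $i$ agrees with it before time $i$. If the all-false run starts no $u$ before time 3, then $\sum x_i\ge1+2+3+3=9$.

Otherwise it starts its first $u$ at a time in $[j,j+1)$, for some $j\in\{0,1,2\}$. For $i\le j$ we have $x_i\ge i$. For each $i>j$, the same query starts at the same time and occupies its processor for 3 units. It is the right query for at most one such $i$. Therefore

$$\sum_i x_i\ge\frac{j(j+1)}2+j+(3-j)(j+3),$$

which equals $9$, $10$ and $10$ for $j=0,1,2$.

For a uniformly random assignment, the expected time is thus at least $3+9/4=\frac74\cdot\mathrm{OPT}$. ■

**Theorem 5** *For every $k\ge2$, no randomized algorithm for max with arbitrary costs has ratio below $(2k+3)/4$.*

PROOF: See Appendix. ■

## 6 Open Problems

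Is there a deterministic polynomial-time $O(k)$-approximation for max? By Theorem 1(b), it cannot come from bounding the time by the charge of an arbitrary order. One would have to choose the order carefully or use another lower bound on OPT. Also, is $7/4$ the optimal randomized ratio for max on two processors? We have no matching algorithm.

## References

[1] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson, "A proportionate fair scheduling rule with good worst-case performance", SPAA 2003.

[2] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem", J. Algorithms 2 (1981) 198–203.

[3] M. A. Bender, M. Farach-Colton, and W. Kuszmaul, "Achieving optimal backlog in multi-processor cup games", STOC 2019; arXiv:1904.02861.

[4] R. Carmo, T. Feder, Y. Kohayakawa, E. Laber, R. Motwani, L. O'Callaghan, R. Panigrahy, and D. Thomas, "Querying priced information in databases: the conjunctive case", ACM Trans. Algorithms 3 (2007).

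[5] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list", STOC 1987.

[6] T. Feder, R. Motwani, L. O'Callaghan, R. Panigrahy, and D. Thomas, "Online distributed predicate evaluation", manuscript, December 2003.

[7] E. Laber, O. Parekh, and R. Ravi, "Randomized approximation algorithms for query optimization problems on two processors", ESA 2002, LNCS 2461, 649–661.

[8] A. C. Yao, "Probabilistic computations: toward a unified measure of complexity", FOCS 1977.

## Appendix

**Lemma 4.** *Let $\tau_1,\dots,\tau_N\ge0$ have sum at most $fN$, where $f\ge1$, and satisfy (1). Then $f=\Omega(\log N\log\log N)$ in case (a), and $f=\Omega(\log N)$ in case (b).*

**Proof of Lemma 4.** Choose $b$ uniformly from $N/2+1,\dots,N$. For $d\le N/2$, the *block* of length $d$ consists of $\tau_{b-d+1},\dots,\tau_b$. A given term lies in it with probability at most $2d/N$.

In case (b), the block has expected sum at most $2fd$. Averaging (1) and using convexity gives

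$$1>\sum_{d=1}^{N/2}\frac1{4+2fd}\ge\frac{\ln(N/2)}{6f}.$$

In case (a), recall that $N=4^p$. We may assume $f\le p^2$. Choose $i$ uniformly from $0,\dots,p-1$, independently of $b$, and take $s=2^i$. For $1\le j\le p$, let $X_j$ be the sum of the terms of size at least $2^i$ in the block of length $2^{i+j}$, divided by that length. Grouping the summands of (1) with $2^{i+j-1}<b-t+1\le2^{i+j}$ gives

$$\sum_{j=1}^p\frac1{2^{2-j}+X_j}<2.\tag{3}$$

Put $j_0=\lceil\log(8p^2)\rceil$, and fix $j$ with $j_0\le j\le p$. Call a term *large* if it is at least $8f2^{i+j}$. For each $i$ there are at most $N/(8\cdot2^{i+j})$ large terms. So the block contains one with probability at most $1/4$.

Let $Y_j$ be the contribution to $X_j$ of the terms that are not large. A given term satisfies $2^i\le\tau_u<8f2^{i+j}$ for at most $j+\lceil\log8f\rceil\le2j$ values of $i$. Hence

$$\mathbb E\,Y_j\le\frac2N\cdot\frac{2j}{p}\sum_u\tau_u\le\frac{4fj}{p}.$$

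By Markov's inequality, $Y_j\le16fj/p$ with probability at least $3/4$. Thus $X_j\le16fj/p$ with probability at least $1/2$. Also $2^{2-j}\le fj/p$, so the $j$th summand of (3) has expectation at least $p/(34fj)$. It follows that

$$f>\frac p{68}\sum_{j=j_0}^p\frac1j\ge\frac p{68}\ln\frac p{j_0}=\Omega(p\log p).\qquad■$$

**Theorem 5.** *For every $k\ge2$, no randomized algorithm for max with arbitrary costs has ratio below $(2k+3)/4$.*

**Proof of Theorem 5.** Let $k\ge3$ and $\varepsilon>0$. Take a tree of depth $k-2$ in which each node of depth $i-1$ has $B_i$ children. These children are vertices of $V_i$ of cost $3/B_i$. Below each leaf, place a separate copy of the matching of Theorem 4 on the last two processors. A hyperedge consists of the vertices on a root-to-leaf path and one edge of that leaf's matching.

Choose $B_{k-2},\dots,B_1$ in this order. Take $B_i$ so large that processors $i+1,\dots,k$ together can start at most $\varepsilon B_i-1$ queries in any closed time interval of length 3.

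Make true the vertices of a uniformly random path, together with a uniformly random $v$ in its matching. All other vertices are false. The false siblings along the path and the four vertices used in Theorem 4 resolve the instance, so $\mathrm{OPT}\le3$.

Fix a deterministic algorithm. Let $\theta_0=0$, and let $\theta_i$ be the first time it starts a query at or below the true vertex of depth $i$. Condition on the path down to depth $i-1$. This determines $\theta_{i-1}$, and nothing below that node is queried earlier.

Until time $\theta_i$, every answer from strictly below that node is false. So the algorithm enters the subtrees of its children on a fixed schedule until it enters the true one. By time $\theta_{i-1}+x$, for $x\le3$, this schedule enters at most $xB_i/3+\varepsilon B_i$ of them. Therefore

$$\mathbb E(\theta_i-\theta_{i-1})\ge\int_0^3\left(1-\frac x3-\varepsilon\right)dx=\frac32-3\varepsilon.$$

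The true leaf's matching is untouched before time $\theta_{k-2}$, and queries outside it reveal nothing about which of its $v$'s is true. The proof of Theorem 4, with time measured from $\theta_{k-2}$, gives a further expected time of at least $21/4$. The ratio is thus at least $(k-2)(1/2-\varepsilon)+7/4$, which tends to $(2k+3)/4$ as $\varepsilon\to0$. ■
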